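# A short proof of the tight error bound for smoothing SVM by approximate complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper concerns the error made by smoothing the optimality conditions of the SVM with squared hinge loss. Zhou, Cui, Ye, Liu and Zhu [Comput. Optim. Appl. 56:599–617, 2013] bounded both the squared solution error and the objective error by $\frac{Cm\pi^2}{6p^2}$, where $m$ is the number of samples, $C$ the tradeoff parameter and $p$ the smoothing parameter. We prove the stronger bound $\frac{Cm}{p^2}$ from the inequality $\log(1+x)\le x$ and the completion of a square. The proof needs no auxiliary objective, integral, case distinction or second derivative. One further elementary inequality halves the constant and also recovers their error bound for SSVM.

**Keywords** SVM · Smoothing method · Error bound · Complementarity

## 1 Introduction

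The Support Vector Machine (SVM) [11] learns a classifier by solving a convex program. For samples $(x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i=1,\dots,m$, the formulation studied in [8, 12] is

$$\min_z\ f(z):=\frac12\|z\|^2+\frac C2\|r(z)_+\|^2,\qquad r(z):=e-Hz. \tag{1}$$

Here $C>0$, $e$ is the vector of ones and $t_+:=\max\{t,0\}$. The $i$th row of $H$ is $y_i[K_i\ \ 1]$, where $K_i$ is the $i$th row of the kernel matrix $K$. Norms are Euclidean, and scalar functions and inequalities apply to vectors componentwise.

The gradient of $f$ is only piecewise linear, so Newton's method is often applied after smoothing. Lee and Mangasarian [8] smoothed the objective. Their method, SSVM, came with an error bound $O(\frac1p)$. Zhou et al. [12] smoothed the optimality conditions instead, calling the result NSSVM. Their main theorem [12, Theorem 1] is an $O(\frac1{p^2})$ error bound. Its proof integrates the smoothed equations to build a second objective, compares that objective uniformly with $f$, and uses the strong convexity of both. We know of no other earlier proof. Related estimates in [9, 10] treat smoothing of the unsquared penalty $t_+$, which is a different problem.

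Our proof takes its idea from interior-point methods, where a feasible primal–dual pair is suboptimal by at most the sum of its complementarity products [2, Sect. 11.2.2]. The link between that idea and smoothing is well established. Chen and Mangasarian [4, 5] applied the smoothing function used here to complementarity problems, and showed that the smoothed solutions form an interior path. As we recall, they also estimated the complementarity residual to order $\frac1{p^2}$. For the Chen–Harker–Kanzow–Smale function [3, 6] the products are exactly constant, a property recently used for quadratic programming in [1].

Accordingly, we claim no novelty for the principles behind our two main lemmas: the first bounds a complementarity product, and the second is a form of weak duality. The contribution is that together they prove the theorem of [12] in a few lines, with a smaller constant. Both lemmas are proved in full.

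Section 2 recalls the two smoothing methods. Section 3 gives the proof and compares it with the earlier one. Section 4 covers other kernel formulations, and Sect. 5 improves the constant and treats SSVM. Section 6 concludes.

## 2 SSVM and NSSVM

From now on $H$ may be any real matrix with $m$ rows, and $p>0$ is arbitrary. The function $f$ is differentiable and strongly convex, so its unique minimizer $z^*$ is characterized by

$$z^*=CH^Tr(z^*)_+. \tag{2}$$

Both methods replace $t_+$ by

$$\psi_p(t):=\frac1p\log\bigl(1+\exp(pt)\bigr)=t+\frac1p\log\bigl(1+\exp(-pt)\bigr). \tag{3}$$

SSVM makes the replacement in (1) and computes the minimizer $\bar z$ of

$$f_p(z):=\frac12\|z\|^2+\frac C2\|\psi_p(r(z))\|^2. \tag{4}$$

NSSVM makes it in (2) and computes the solution $\hat z$ of

$$\hat z=CH^T\psi_p(r(\hat z)). \tag{5}$$

Equation (5) has exactly one solution. Indeed, it is the stationarity condition of the strongly convex function $\frac12\|z\|^2+C\sum_i\Phi(r_i(z))$, where $\Phi$ is any primitive of the increasing function $\psi_p$. This observation only shows that $\hat z$ is well defined, and it plays no part in the estimates.

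## 3 New proof and its properties

### 3.1 Error bound of NSSVM

The plus function satisfies the complementarity relation $t_+(t_+-t)=0$. The first lemma says that $\psi_p$ nearly satisfies it too.

**Lemma 1** *For every real $t$, we have $\psi_p(t)\ge t_+$ and*

$$\psi_p(t)\bigl(\psi_p(t)-t\bigr)\le\frac1{p^2}. \tag{6}$$

*Proof* By (3) and $0\le\log(1+x)\le x$ for $x\ge0$,

$$0\le\psi_p(t)\le\frac{\exp(pt)}p,\qquad 0\le\psi_p(t)-t\le\frac{\exp(-pt)}p.$$

The lower bounds give $\psi_p(t)\ge t_+$, and multiplying the upper bounds gives (6). □

The second lemma applies to both (2) and (5).

**Lemma 2** *If $w=CH^Tu$ and $u\ge r(w)_+$, then for every $z$,*

$$f(w)-f(z)+\frac12\|w-z\|^2\le Cu^T\bigl(u-r(w)\bigr). \tag{7}$$

*Proof* Since $H(w-z)=r(z)-r(w)$,

$$\frac12\|w\|^2-\frac12\|z\|^2+\frac12\|w-z\|^2=w^T(w-z)=Cu^T\bigl(r(z)-r(w)\bigr). \tag{8}$$

Hence the left side of (7), divided by $C$, equals

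$$\begin{aligned}
&u^T\bigl(r(z)-r(w)\bigr)+\tfrac12\|r(w)_+\|^2-\tfrac12\|r(z)_+\|^2\\
&\quad\le u^T\bigl(r(z)_+-r(w)\bigr)+\tfrac12\|u\|^2-\tfrac12\|r(z)_+\|^2\\
&\quad=u^T\bigl(u-r(w)\bigr)-\tfrac12\|u-r(z)_+\|^2,
\end{aligned}$$

where the inequality uses $r(z)\le r(z)_+$ and $0\le r(w)_+\le u$. Dropping the last term gives (7). □

Since $1<\frac{\pi^2}6$, the following result contains [12, Theorem 1].

**Theorem 1** *For all $C,p>0$, the solutions $z^*$ of* (2) *and $\hat z$ of* (5) *satisfy*

$$\|\hat z-z^*\|^2\le\frac{Cm}{p^2}\qquad\text{and}\qquad f(\hat z)-f(z^*)\le\frac{Cm}{p^2}.$$

*Proof* Apply Lemma 2 with $w=\hat z$, $u=\psi_p(r(\hat z))$ and $z=z^*$. Lemma 1 shows that $u\ge r(w)_+$ and bounds each of the $m$ terms of $u^T(u-r(w))$ by $\frac1{p^2}$. Thus

$$f(\hat z)-f(z^*)+\frac12\|\hat z-z^*\|^2\le\frac{Cm}{p^2}, \tag{9}$$

which gives the second claim. Apply Lemma 2 again with $w=z^*$, $u=r(z^*)_+$ and $z=\hat z$. Since $t_+(t_+-t)=0$,

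$$f(z^*)-f(\hat z)+\frac12\|\hat z-z^*\|^2\le0. \tag{10}$$

The sum of (9) and (10) is the first claim. □

### 3.2 Comparison with the earlier proof

The argument in [12] works with the non-elementary primitive $\int_{-\infty}^t\psi_p(s)\,ds$. It compares this primitive with $\frac12t_+^2$ separately for $t<0$ and $t\ge0$, using

$$\int_0^\infty\log\bigl(1+\exp(-s)\bigr)\,ds=\frac{\pi^2}{12}.$$

It then transfers the comparison to the two objectives, and finally to their minimizers by means of Hessian and generalized Jacobian bounds. Using only $\log(1+x)\le x$ in that argument gives the constant $2$, which falls short of $\frac{\pi^2}6$. In Lemma 1 the same inequality gives the constant $1$, because the two exponentials cancel. Everything after Lemma 1 is algebra on (2) and (5).

*Remark 1* The two proofs rely on different properties of the smoothing function. The earlier one needs $\psi_p(t)-t_+$ to be integrable, while ours needs only the conclusions of Lemma 1. For example, the function $\chi_p(t):=\frac12\bigl(t+\sqrt{t^2+4/p^2}\bigr)$ of [3, 6] satisfies $\chi_p(t)\ge t_+$ and $\chi_p(t)(\chi_p(t)-t)=\frac1{p^2}$, so Theorem 1 holds for it with the same proof. However, $\chi_p(t)-t_+\sim\frac1{p^2|t|}$ as $|t|\to\infty$, so no primitive of $\chi_p$ stays within a bounded distance of $\frac12t_+^2$.

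## 4 Extension to other kernel versions

No structure of $H$ was used above. The other formulations considered in [12] are therefore covered as follows.

(i) For a factorization $K=UU^T$, take the rows of $H$ to be $y_i[U_i\ \ 1]$. Theorem 1 applies unchanged.

(ii) For the reduced SVM [7], take the rows of $H$ to be $y_i[\overline K_i\ \ 1]$, where $\overline K$ consists of selected columns of $K$. Again Theorem 1 applies unchanged.

(iii) Suppose the regularizer in (1) is $\frac12z^TQz$ with $Q$ symmetric positive semidefinite, for instance $Q=\operatorname{diag}(K,1)$. The left sides of (2) and (5) become $Qz^*$ and $Q\hat z$. In Lemma 2, assume $Qw=CH^Tu$ and measure $w$, $z$ and $w-z$ in the seminorm $\|v\|_Q:=(v^TQv)^{1/2}$. Then (8) holds with middle term $w^TQ(w-z)$, and the rest of the proof is the same. Hence any solutions of the two equations satisfy Theorem 1, with $\|\hat z-z^*\|_Q^2$ in the first bound.

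## 5 Tighter error bound for NSSVM and the bound for SSVM

This section is not needed for Theorem 1. It sharpens Lemma 1 and uses the result for both smoothing methods.

**Lemma 3** *For every real $t$, we have $\psi_p(t)(\psi_p(t)-t)\le\frac1{2p^2}$.*

*Proof* Putting $s=\frac12\log(1+x)$ in $s\le\sinh s$ gives $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$. With $x=\exp(pt)$, it follows that

$$p^2\psi_p(t)\bigl(\psi_p(t)-t\bigr)=\log(1+x)\log\bigl(1+x^{-1}\bigr)\le\frac1{\sqrt{2+x+x^{-1}}}\le\frac12.\qquad\square$$

**Theorem 2** *For both $z=\hat z$ and $z=\bar z$,*

$$\|z-z^*\|^2\le\frac{Cm}{2p^2}\qquad\text{and}\qquad f(z)-f(z^*)\le\frac{Cm}{2p^2}.$$

*Proof* For $\hat z$, use Lemma 3 in place of (6) in the proof of Theorem 1.

For $\bar z$, we compare objectives as in [8, 12]. By $\psi_p(t)\ge t_+\ge t$ and Lemma 3,

$$0\le\psi_p(t)^2-t_+^2=\bigl(\psi_p(t)+t_+\bigr)\bigl(\psi_p(t)-t_+\bigr)\le2\psi_p(t)\bigl(\psi_p(t)-t\bigr)\le\frac1{p^2}.$$

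Therefore $f\le f_p\le f+\frac{Cm}{2p^2}$. Since $\psi_p$ is nonnegative and convex, $f_p-\frac12\|\cdot\|^2$ is convex. As $\bar z$ minimizes $f_p$, this gives the middle inequality in

$$f(\bar z)+\frac12\|\bar z-z^*\|^2\le f_p(\bar z)+\frac12\|\bar z-z^*\|^2\le f_p(z^*)\le f(z^*)+\frac{Cm}{2p^2}.$$

The objective bound follows. By Lemma 2, inequality (10) also holds with $\bar z$ in place of $\hat z$, and adding it gives the distance bound. □

For SSVM this recovers [12, Theorem 3] with the same constant. For NSSVM it improves [12, Theorem 1] by the factor $\frac{\pi^2}3$.

## 6 Conclusion

The $O(\frac1{p^2})$ error bound of NSSVM follows from approximate complementarity. The numbers $\psi_p(t)$ and $\psi_p(t)-t$ are nonnegative and their product is at most $\frac1{p^2}$. Completing a square turns the sum of these products into bounds on both the solution error and the objective error. The argument holds for every data matrix and every $p>0$, and a slightly sharper product estimate gives NSSVM and SSVM the common bound $\frac{Cm}{2p^2}$.
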